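# Oversearch and Model Complexity: Every Learning Procedure Is Matched by a Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

A limited search of a model space often generalizes better than an exhaustive one. We ask whether this effect, known as oversearch, can always be removed by changing the evaluation measure. Coherence of the measure is shown not to suffice. Under the exact likelihood and a correct uniform prior, a limited search can be nearly perfect while exhaustive search predicts at chance. Our main result is that a suitable measure nevertheless exists. Given any learning procedure that uses $n$ cases, there is a fixed penalty on models such that exhaustive maximization of the penalized likelihood on $(1+\varepsilon)n$ cases has at most $O(1/\varepsilon)$ times that procedure's error, *at every possible true model simultaneously*. The bound does not depend on the size or dimension of the model space. It requires only a standard comparability between error and Kullback-Leibler divergence. We also characterize, up to constant factors, which assignments of errors to true models are attainable, and we show that oversearch under the exact likelihood requires many nearly equivalent models.

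## 1. Introduction

Quinlan and Cameron-Jones [18] observed that widening a search can produce rules that score better and predict worse. There are two ways to read this. Limiting search may be a source of accuracy in its own right, which no evaluation measure can replace. Or the measure may be at fault, so that with the right measure one could safely search everything.

Helman [12] argued for the second reading. He called a measure *coherent* when its comparisons agree with posterior probability. For models with disjoint feature sets, he proved that evaluating more models by likelihood increases the probability of selecting the true one. He suggested that non-coherence explains the oversearch seen in experiments. He left open what happens when models share features or search is directed, and how measures should be corrected.

We take up these questions for generalization error, the criterion under which oversearch was observed. We first show that coherence is not the explanation. Once parent sets may overlap, the exact likelihood can suffer the worst possible oversearch, even when all models have the same complexity.

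The second reading is nonetheless correct, up to a constant factor and a small amount of extra data. Let $A$ be any learning procedure that uses $n$ cases. It may be a greedy or beam search, an optimizer stopped early, or an ensemble. Write $Err_A(M^*)$ for its expected error when $M^*$ is true. We prove that for every $N>n$ there is a penalty $pen(M)$, fixed before any data are seen, such that the maximizer of $\ln L(M,d)-pen(M)$ on $N$ cases has

$$Err(M^*)\;\le\;880\,\kappa\,\frac{N}{N-n}\,Err_A(M^*)\qquad\text{for every }M^* .$$

Here $\kappa$ depends only on the noise model. There is no logarithmic factor, and for finite spaces there is no additive term. If $A$ is unusually accurate on some true models, the penalized likelihood is unusually accurate on the same ones. If the error of $A$ tends to zero with $n$ cases, that of a penalized likelihood does so with $(1+o(1))n$ cases. In the language of decision theory, penalized likelihood rules form an approximately complete class.

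Section 2 reviews earlier work and separates two criteria for a successful search. Section 3 states our assumptions and constructs the example of coherent oversearch. Section 4 determines which error profiles are attainable. Section 5 proves the main theorem and applies it to search. Section 6 lists what remains open.

## 2. Search and Evaluation

### 2.1 Related Work

Dietterich [10] drew from results such as [18] the lesson that it can pay to optimize imperfectly. Jensen and Cohen [13] traced oversearch to multiple comparisons. The question now recurs as whether the implicit regularization of an algorithm can be made explicit. Sekhari, Sridharan and Kale [19] show that it cannot in distribution-free stochastic convex optimization. Asilis *et al.* [2] obtain optimal multiclass learners from regularizers that depend on the test point and the unlabeled sample. Our setting, like Helman's, has the true distribution in the model space, and our penalty depends on the model alone.

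Barron and Cover [4] bound the error of a given penalized likelihood by an index of resolvability. Barron, Birgé and Massart [3] and Zhang [22] refine such bounds. These results start from a penalty and derive errors. We start from any attainable errors and derive a penalty. Lemma 5.1 uses the exponential inequality of [4, 22], with a posterior from part of the sample in place of the prior. Averaging over the choice of that part is an idea from intrinsic and fractional Bayes factors [5, 16].

Le Cam [15], Birgé [6], and Yang and Barron [21] determine the *worst-case* error over a space from its metric entropy, using nets of models. Birgé and Massart [7] show that fitting over the whole space can be suboptimal. Section 4 builds on this tradition. Its net has a spacing that varies from model to model, which lets it match a procedure at every true model and not only at the worst.

Wald's complete class theorem [20] matches any procedure by a Bayes rule or a limit of Bayes rules. For generalization error, a Bayes rule averages over the posterior and does not maximize a score. Gribonval [11] showed that under Gaussian noise the posterior mean is a penalized least squares estimate, provided that the estimate may leave the model space. Together with Wald's theorem, this is the closest precedent that we know. Advani and Ganguli [1] give an asymptotic equivalence for log-concave problems. A posterior sample can also be obtained by maximizing a *randomly* penalized likelihood [17], but no single draw of that penalty need be good for every true model.

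Chatterjee [8] and later authors [9, 14] show that convex least squares cannot be improved everywhere by more than a constant factor. Our theorem runs in the converse direction: every procedure is matched everywhere by some penalized likelihood.

### 2.2 Two Criteria for a Search

A search may be judged by how often it returns the true model, or by how well the returned model predicts. Under the first criterion, the exact likelihood cannot oversearch in any space.

**Fact 2.1:** Let the prior on a finite model space be uniform. Let a search evaluate models in any order, possibly depending on the data, and return the evaluated model of highest likelihood. The probability of returning the true model is nondecreasing in the number of models evaluated.

**Proof:** That probability is the expectation of the largest posterior among the evaluated models. □

In Helman's space all false models predict equally badly, so the two criteria agree. When models share features, a false model can predict almost perfectly, and Fact 2.1 says little about generalization. We use the second criterion from here on.

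## 3. Coherence and Oversearch

### 3.1 Distribution Assumptions and Error Profiles

Each model $M$ in a space $\mathcal M$ specifies a distribution $P_M$ for one case, with density $p_M$. The data $d=(z_1,\dots,z_N)$ are independent cases from the true model, and $L(M,d)=\prod_i p_M(z_i)$. We write $E_M$ and $Pr_M$ for expectation and probability when $M$ is true. Logarithms are natural, and all maps are assumed measurable.

A procedure may return something other than a model. We therefore regard $\mathcal M$ as a subset of a set $\mathcal F$ of predictors, equipped with a pseudometric $\Delta$. The error of a predictor $f$ when $M$ is true is $D(M,f)=\Delta(M,f)^2$.

**Definition 3.1:** For $\kappa\ge1$, the space is *$\kappa$-regular* if all $M,M'\in\mathcal M$ satisfy

$$\int\sqrt{p_M\,p_{M'}}\;\le\;e^{-D(M,M')/2}, \tag{1}$$

$$KL(P_M\,\|\,P_{M'})\;\le\;\kappa\,D(M,M'). \tag{2}$$

Conditions of this kind are customary [21]. By (2), the distributions are mutually absolutely continuous, and every log-likelihood ratio is integrable under every model.

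**Example 3.1:**

a) *Conditional probability tables.* A case consists of features $x$, drawn from any fixed distribution, and a binary class. Model $M$ gives the first class probability $\theta_M(x)\in[p,1-p]$, where $p>0$. Let $D(M,f)=E_x(\theta_M(x)-f(x))^2$. Two Bernoulli distributions satisfy
$$\sqrt{\theta\theta'}+\sqrt{(1-\theta)(1-\theta')}\le 1-\tfrac12(\theta-\theta')^2,\qquad KL\le\frac{(\theta-\theta')^2}{p(1-p)} .$$
So the space is regular with $\kappa=1/(p(1-p))$. Parent sets may have any sizes and may overlap arbitrarily.

b) *Gaussian means.* Any family of distributions $\mathcal N(\mu,\sigma^2I)$, in any dimension, is 2-regular with $D=\|\mu-\mu'\|^2/(4\sigma^2)$.

c) *Densities.* Any family whose density ratios are at most $R$ is $(1+\sqrt R)^2$-regular with $D=\int(\sqrt{p_M}-\sqrt{p_{M'}})^2$. This follows by bounding $KL$ by the chi-square divergence.

Helman's main case of (a) is that in which each model names a class for every $x$, and that class occurs with a fixed probability $pr>1/2$. Let $dis(M,f)$ be the probability that two such classifiers disagree. Then $D=(2pr-1)^2\,dis$, and the excess misclassification rate is $(2pr-1)\,dis$. A comparison of errors is then a comparison of excess misclassification rates.

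**Definition 3.2:** A *learner* on $n$ cases is any map $A$, possibly randomized, from $n$ cases to $\mathcal F$. Its *error profile* is the function $Err_A(M)=E_M\,D(M,A)$, which we assume finite.

**Definition 3.3:** A *penalized likelihood* is a measure $EV(M,d)=\ln L(M,d)-pen(M)$, where $pen:\mathcal M\to\mathbb R\cup\{+\infty\}$ is nonrandom and does not depend on $d$.

### 3.2 Oversearch Under the Exact Likelihood

The following construction keeps Helman's distribution assumptions, except that parent sets overlap.

**Theorem 3.1:** Fix $pr\in(1/2,1)$ and $\delta\in(0,1)$. For every sufficiently large $N$ there are a number $W$ and a finite space of parent set models, over independent uniform binary features, with the following properties. All models have the same number of parents and the same symmetric table, with entries $pr$ and $1-pr$. Whichever model $M^*$ is true:

(A) Among $W$ models drawn uniformly at random, the one of highest likelihood has expected disagreement at most $\delta$ with $M^*$. This holds for any number of cases between $\delta N$ and $N$.

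(B) With probability at least $1-\delta$, every model of maximum likelihood on $N$ cases has disagreement exactly $1/2$ with $M^*$.

**Proof:** Let $p=1-pr$ and $g=(1/2-p)/4$. Choose an integer $s$ such that $\alpha=2^{-s}\le g^2\delta$.

The features form disjoint blocks of two kinds. There are $J=\lceil e^{\alpha N}\rceil+1$ *heads*. Head $j$ consists of a feature $x_j$ and $s$ further features, and $B_j$ is the event that these $s$ features all equal 1. There are $T=2N\alpha^{-N}$ *tails* of $s$ features each, and $R_l$ is the event that all features of tail $l$ equal 1. Coding classes as 0 and 1, model $M_{j,l}$ names the class
$$x_j\oplus\mathbf 1[R_l\text{ holds and }B_j\text{ fails}].$$
Every model has $2s+1$ parents and the same symmetric table. Models with different heads disagree with probability $1/2$. Models with the same head disagree with probability at most $2\alpha$. Likelihood is a decreasing function of the number of training errors. By symmetry we may take $M^*=M_{1,1}$.

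(A) Let $W=NJ$. Except with probability $e^{-N}$, some drawn model has head 1. The first such model errs on each case with probability at most $p+2\alpha\le 1/2-2g$. A model with any other head errs with probability $1/2$.

Apply Hoeffding's inequality at the threshold $1/2-g$. Except with probability $(W+1)e^{-2g^2\delta N}$, that first model has fewer errors than every drawn model with another head. This probability tends to zero because $\alpha\le g^2\delta$. The expected disagreement is therefore at most $2\alpha+o(1)\le\delta$.

(B) For any given subset of the $N$ cases, $R_l$ holds on exactly that subset with probability at least $\alpha^N$. So every subset is realized by some tail, except with probability $2^Ne^{-2N}$. When this happens, a tail can repair all errors of head $j$ outside $B_j$. The least number of errors attainable with head $j$ is then
$$e_j=\#\{\text{cases in which }B_j\text{ holds and }x_j\text{ differs from the class}\}.$$
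The count $e_1$ is binomial with parameters $N$ and $\alpha p$, so it is positive except with probability $e^{-\alpha pN}$. The counts $e_2,\dots,e_J$ are independent, and each is zero with probability $(1-\alpha/2)^N\ge e^{-2\alpha N/3}$. One of them is thus zero except with probability $\exp(-e^{\alpha N/3})$. Outside these exceptional events, no model of maximum likelihood has head 1. □

The measure here is the exact posterior under the uniform prior. A penalty based on the number of parents or on the table is constant over this space, so it changes nothing. Yet the fault is easy to repair: keep one tail for each head and discard the others. The next section finds such a repair for every space and every learner.

## 4. Which Error Profiles Are Attainable?

### 4.1 The Skeleton of a Learner

For $S\subseteq\mathcal M$, $a\in S$ and $t>0$, let
$$Z_t(a)=\sum_{b\in S}e^{-tD(a,b)} .$$
This is a soft count of the members of $S$ near $a$. It is at least 1.

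**Lemma 4.1:** Let $\mathcal M$ be $\kappa$-regular, let $A$ be a learner on $n\ge1$ cases, and put $t=2\kappa n$. Let $\rho\ge Err_A$ be a function whose values can be listed in a finite or infinite increasing sequence. Then there are a set $S\subseteq\mathcal M$ and a map $M\mapsto\bar M$ from $\mathcal M$ to $S$, equal to the identity on $S$, such that:

(a) $\rho(\bar M)\le\rho(M)$ and $D(M,\bar M)\le16\rho(M)$ for every $M$;

(b) $tD(a,b)\ge1$ for all distinct $a,b\in S$;

(c) $Z_t(a)\le1+\min\{1,\,12t\rho(a)\}$ for every $a\in S$.

We call $S$ the *skeleton* and $\bar M$ the *representative* of $M$. By (c), $S$ is countable and its bounded subsets are finite.

**Proof:** Go through the values of $\rho$ in increasing order. At value $r$, add to $S$ a maximal family of models with $\rho=r$ that are at distance $\Delta>4\sqrt r$ from one another and from all models added earlier. Maximality gives (a). By construction, distinct $a,b\in S$ satisfy
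$$\Delta(a,b)>4\max\{\sqrt{\rho(a)},\sqrt{\rho(b)}\}. \tag{3}$$

For $a\in S$, let $G_a$ be the event $\Delta(a,A)\le2\sqrt{\rho(a)}$. These events are disjoint by (3). Markov's inequality gives $Pr_a\{G_a\}\ge3/4$.

Fix distinct $a,b\in S$. Put $x=Pr_b\{G_b\}\ge3/4$ and $y=Pr_a\{G_b\}\le1/4$. By data processing and (2), the divergence between Bernoulli distributions with these parameters satisfies
$$kl(x,y)\le n\,KL(P_b\|P_a)\le tD(a,b)/2 .$$
Pinsker's inequality gives $kl(x,y)\ge1/2$, which proves (b).

We also have $kl(x,y)\ge x\ln(1/y)-\ln2$. Hence
$$\ln(1/y)\le\tfrac43\big(tD(a,b)/2+\ln2\big)\le tD(a,b)+1,$$
and so $e^{-tD(a,b)}\le3Pr_a\{G_b\}$. Summing,
$$Z_t(a)\le1+3\sum_{b\ne a}Pr_a\{G_b\}.$$

By disjointness, the last sum is at most $1/4$. On any $G_b$ with $b\ne a$, (3) gives $\Delta(a,A)\ge\Delta(a,b)/2$, and (b) then gives $D(a,A)\ge1/(4t)$. By disjointness and Markov's inequality, the sum is therefore also at most $4t\rho(a)$. This proves (c). □

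### 4.2 Exhaustive Search of the Skeleton

For a nonempty subset $S$ of a finite space, define
$$K_t(M;S)=\min_{a\in S}\Big[D(M,a)+\frac{\ln Z_t(a)}{t}\Big].$$
This quantity depends only on the distances between models. The next theorem says that these functions of $M$ describe the attainable error profiles, up to constant factors in error and sample size.

**Theorem 4.1:** Let $\mathcal M$ be finite and $\kappa$-regular.

(A) For every learner $A$ on $n\ge 1$ cases there is a set $S$ with $K_{2\kappa n}(M;S)\le28\,Err_A(M)$ for all $M$.

(B) For every $S$, every $t>0$ and every $N\ge8t$, maximizing the likelihood over $S$ on $N$ cases has expected error at most $(2\kappa+1)K_t(M;S)$ at every $M$.

**Proof:** For (A), apply Lemma 4.1 with $\rho=Err_A$ and take $a=\bar M$.

For (B), let $M$ be true, let $\hat b$ be a maximizer, and fix $a\in S$. Put
$$U=\sum_{b\in S}\Big(\frac{L(b,d)}{L(M,d)}\Big)^{1/2}e^{ND(M,b)/4}.$$
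By (1) and the inequality $D(a,b)\le2D(M,a)+2D(M,b)$,
$$E_MU\le\sum_{b\in S}e^{-ND(M,b)/4}\le e^{ND(M,a)/4}Z_t(a).$$
Since $L(\hat b,d)\ge L(a,d)$,
$$\ln U\ge\frac12\ln\frac{L(a,d)}{L(M,d)}+\frac N4D(M,\hat b).$$
Taking expectations and using Jensen's inequality and (2), we obtain
$$E_MD(M,\hat b)\le(2\kappa+1)D(M,a)+\frac{4\ln Z_t(a)}{N}.$$
Minimizing over $a$ completes the proof. □

Thus, with $16\kappa$ times as much data, any learner is matched by pruning the space and searching what remains. That much extra data is significant when error falls abruptly at a threshold. The following example shows that pruning alone cannot get by with only slightly more data.

**Example 4.1:** Take Gaussian models in $\mathbb R^Q$ with identity covariance and means $0,\mu e_1,\dots,\mu e_Q$. Let $n\mu^2=3\ln Q$ and $Q\to\infty$. Consider the learner that reports the model indexed by the largest coordinate of the sample mean if that coordinate exceeds $\sqrt{2.5\ln Q/n}$, and reports 0 otherwise. It is correct with probability $1-o(1)$ under every model.

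A pruned space that matches this learner within a constant factor must keep every model. Now let 0 be true and $N\le2n$. The largest coordinate of the sample mean is $(1+o(1))\sqrt{2\ln Q/N}$ in probability, which exceeds $\mu/2$. So maximum likelihood is wrong with probability $1-o(1)$.

## 5. The Completeness of Penalized Likelihood

### 5.1 Overview

Giving different penalties to the members of the skeleton overcomes this obstacle.

**Theorem 5.1:** Let $\mathcal M$ be finite and $\kappa$-regular, let $A$ be any learner on $n\ge1$ cases, and let $N>n$. There is a penalized likelihood $EV$ on $N$ cases such that, for every $M^*\in\mathcal M$ and every $\gamma\ge0$,

$$E_{M^*}\max\Big\{D(M^*,M)\;:\;EV(M,d)\ge\max_{M'}EV(M',d)-\gamma\Big\}\;\le\;\frac{880\,\kappa N\,Err_A(M^*)+2\gamma}{N-n}. \tag{4}$$

If $\mathcal M$ is infinite, then for every $\eta>0$ the same holds with $Err_A(M^*)+\eta$ in place of $Err_A(M^*)$, and the maxima are attained almost surely.

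With $\gamma=0$, this bounds the error of exhaustive search under any rule for breaking ties. With $\gamma>0$, it covers every search, directed or not, that comes within $\gamma$ of the best score. Further search can only improve the guarantee.

The proof has two parts.

a) For any weights on the models, the error of all high-scoring models on $N$ cases is controlled by the log loss of the posterior on $n$ cases.

b) One choice of weights on the skeleton makes that log loss $O(\kappa n\,Err_A(M^*))$ at every $M^*$.

### 5.2 The Error of High-Scoring Models

Let $S$ be a countable indexed family of models, with weights $u:S\to[0,\infty)$. For a sample $d'$, define the posterior
$$w_u(b\mid d')=\frac{u(b)L(b,d')}{\sum_{c\in S}u(c)L(c,d')} ,$$
taken to be zero if the denominator is infinite. We write $d_n$ for a sample of $n$ cases.

**Lemma 5.1:** Let $\mathcal M$ be $\kappa$-regular, let $0\le n<N$, and put $m=N-n$ and $\beta=(N+n)/(2N)$. For positive weights $u$, define
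$$EV(b,d)=\ln L(b,d)+\beta^{-1}\ln u(b),\qquad b\in S .$$
Fix $M\in\mathcal M$ and $a\in S$, and suppose that $h=E_M[-\ln w_u(a\mid d_n)]$ is finite. Then for every $\gamma\ge0$,
$$E_M\sup\{D(M,b):EV(b,d)\ge EV(a,d)-\gamma\}\;\le\;\frac{2(h+\gamma)}{m}+\kappa D(M,a).$$

**Proof:** For each set $I$ of $n$ indices, let $d_I$ be the corresponding cases, and put
$$U_I=\sum_{b\in S}w_u(b\mid d_I)\;e^{mD(M,b)/2}\prod_{i\notin I}\Big(\frac{p_b(z_i)}{p_M(z_i)}\Big)^{1/2}.$$
The $m$ cases outside $I$ are independent of $d_I$. So (1) gives $E_MU_I\le1$, and hence $E_M\ln U_I\le0$.

Fix $b\in S$ and let $\lambda_i=\ln(p_b(z_i)/p_a(z_i))$. Keeping only the term of $U_I$ indexed by $b$,
$$\ln U_I\;\ge\;\ln w_u(a\mid d_I)+\Big[\ln\frac{u(b)}{u(a)}+\sum_{i\in I}\lambda_i+\frac12\sum_{i\notin I}\lambda_i\Big]+\frac12\sum_{i\notin I}\ln\frac{p_a(z_i)}{p_M(z_i)}+\frac m2D(M,b).$$

Average this over all $I$. Each $\lambda_i$ receives the coefficient $n/N+m/(2N)=\beta$, so the bracket averages to $\beta\,(EV(b,d)-EV(a,d))$. For every $b$ in the supremum this is at least $-\gamma$. For all such $b$,
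$$\frac m2D(M,b)\;\le\;\operatorname*{avg}_I\ln U_I-\operatorname*{avg}_I\ln w_u(a\mid d_I)+\gamma+\frac{m}{2N}\ln\frac{L(M,d)}{L(a,d)} .$$
The right side does not depend on $b$. Its expectation is at most $h+\gamma+\frac m2KL(P_M\|P_a)$, and (2) completes the proof. □

The sample is split only in the analysis. The measure itself treats all $N$ cases alike.

### 5.3 One Choice of Weights for Every True Model

In this section $A$, $n$, $t$, $\rho$, $S$ and $\bar M$ are as in Lemma 4.1, and $H$ denotes entropy.

**Lemma 5.2:** Draw $M$ from any finitely supported prior, and draw $d_n$ from $M$. Then
$$H(\bar M\mid d_n)\le424\,\kappa n\,E\rho(M).$$

**Proof:** Let $\hat a$ be a member of $S$ nearest to the output of $A$. One exists because bounded subsets of $S$ are finite. Define a distribution on $S$ by
$$q(b\mid\hat a)=e^{-tD(\hat a,b)}/Z_t(\hat a).$$
If $\hat a=\bar M$, parts (a) and (c) of Lemma 4.1 give $\ln Z_t(\hat a)\le12t\rho(M)$. Otherwise parts (b) and (c) give $\ln Z_t(\hat a)\le1\le tD(\hat a,\bar M)$. In either case,
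$$-\ln q(\bar M\mid\hat a)\le2tD(\hat a,\bar M)+12t\rho(M).$$

Since $\hat a$ is nearest to $A$,
$$\Delta(\hat a,\bar M)\le2\Delta(A,\bar M)\le2\Delta(A,M)+8\sqrt{\rho(M)} .$$
Minkowski's inequality gives $E_MD(\hat a,\bar M)\le100\rho(M)$. Because $\hat a$ is a randomized function of $d_n$,
$$H(\bar M\mid d_n)\le H(\bar M\mid\hat a)\le E[-\ln q(\bar M\mid\hat a)]\le212\,t\,E\rho(M).$$
Substituting $t=2\kappa n$ gives the result. □

**Lemma 5.3:** There are positive weights $u$ on $S$ such that, for every $M\in\mathcal M$,
$$h_M(u):=E_M[-\ln w_u(\bar M\mid d_n)]\;\le\;440\,\kappa n\,\rho(M).$$

**Proof:** Fix $a_0\in S$. Let $\mathcal G\subseteq\mathcal M$ be a finite set that contains $a_0$ and the representative of each of its members. In the first two steps, weights are zero outside $S\cap\mathcal G$.

*Step 1: one prior.* Draw $M$ from a prior $\pi$ with support $\mathcal G$, draw $d_n$ from $M$, and let $u$ be the distribution of $\bar M$. Let $\Pi$ be the joint law of $(\bar M,d_n)$. Let $\Pi'$ be the joint law obtained by drawing $d_n$ from $\bar M$ instead. Convexity of divergence, (2) and Lemma 4.1(a) give
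$$KL(\Pi\|\Pi')\le n\,E\,KL(P_M\|P_{\bar M})\le16\kappa n\,E\rho(M).$$
Under $\Pi'$, the conditional law of $\bar M$ given $d_n$ is $w_u$. The chain rule for divergence therefore gives
$$E[-\ln w_u(\bar M\mid d_n)]-H(\bar M\mid d_n)\le KL(\Pi\|\Pi'),$$
where the left side is computed under $\Pi$. With Lemma 5.2, this yields
$$\sum_{M\in\mathcal G}\pi(M)\big[h_M(u)-440\kappa n\rho(M)\big]\le0. \tag{5}$$

*Step 2: every member of $\mathcal G$.* Write $u=e^v$ with $v\in\mathbb R^{S\cap\mathcal G}$, and let
$$g_M(v)=h_M(e^v)-440\kappa n\rho(M),\qquad h_M(e^v)=E_M\ln\sum_{b\in S\cap\mathcal G}e^{v(b)-v(\bar M)}\frac{L(b,d_n)}{L(\bar M,d_n)} .$$
Each $g_M$ is finite and convex in $v$. It is bounded below because $h_M\ge0$. The minimax theorem for finitely many convex functions gives
$$\inf_v\max_{M\in\mathcal G}g_M(v)=\max_\pi\inf_v\sum_{M\in\mathcal G}\pi(M)g_M(v).$$
Suppose the right side were positive. Since the $g_M$ are bounded below, it would stay positive after mixing the maximizing $\pi$ with a small amount of the uniform prior. That contradicts (5). So for every $\xi\in(0,1]$ there are weights, positive on $S\cap\mathcal G$, with
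$$h_M(u)\le440\kappa n\rho(M)+\xi \tag{6}$$
for all $M\in\mathcal G$.

*Step 3: every model.* Rescale these weights so that $u(a_0)=1$. For $a,b\in S\cap\mathcal G$, keeping one term of the sum defining $h_a$ gives
$$h_a(u)\ge\ln\frac{u(b)}{u(a)}-\kappa nD(a,b).$$
Apply this to the pair $a,a_0$ in both orders, and use (6). We obtain $|\ln u(a)|\le c_a$, where
$$c_a=440\kappa n(\rho(a)+\rho(a_0))+\kappa nD(a,a_0)+1 .$$
So, whatever $\mathcal G$ and $\xi$ are, the weights lie in the compact metrizable space
$$\prod_{a\in S}\big(\{0\}\cup[e^{-c_a},e^{c_a}]\big).$$

For each $M$ and $\xi$, consider the points of this space that satisfy $u(\bar M)>0$ and (6). They form a closed set, by Fatou's lemma applied first to the sum and then to the expectation. By Step 2, any finitely many of these sets have a common point. By compactness all of them do, and such a point has the required properties. □

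**Proof of Theorem 5.1:** If $\mathcal M$ is finite, let $\rho=Err_A$. Otherwise let $\rho$ be $Err_A$ rounded up to a multiple of $\eta$. Take $S$ from Lemma 4.1 and $u$ from Lemma 5.3. Define
$$pen(b)=-\frac{2N}{N+n}\ln u(b)\quad\text{for }b\in S,$$
and let $pen=+\infty$ outside $S$.

Every model in the set on the left of (4) lies in $S$ and scores at least $EV(\bar M^*,d)-\gamma$. Lemma 5.1 with $a=\bar M^*$ therefore bounds the left side of (4) by
$$\frac{2\,(440\kappa n\rho(M^*)+\gamma)}{N-n}+16\kappa\rho(M^*)\;\le\;\frac{880\,\kappa N\rho(M^*)+2\gamma}{N-n}.$$
The same bound shows that the models scoring at least $EV(\bar M^*,d)-\gamma$ almost surely form a bounded subset of $S$. That subset is finite, so the maxima are attained. □

### 5.4 How Much Search Is Safe?

The best amount of search may depend on the true model. A single penalty can compete with all amounts at once.

**Corollary 5.1:** Let $\mathcal M$ be finite and $\kappa$-regular, let $A_1,A_2,\dots$ be learners on $n$ cases, and let $N=n+2k$ with $k\ge1$. There is one penalized likelihood on $N$ cases whose maximizer has expected error, at every $M^*$, at most
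$$\frac{880\,\kappa N}{k}\;\inf_j\Big[4\kappa\,Err_{A_j}(M^*)+\frac{2\ln(j(j+1))}{k}\Big].$$

**Proof:** Run every $A_j$ on $n$ cases, and let $M_j$ be a model nearest to its output. Then $D(M^*,M_j)\le4D(M^*,A_j)$. On $k$ further cases $d'$, select the $j$ that maximizes $\ln L(M_j,d')-2\ln(j(j+1))$.

Condition on the models $M_j$, and apply Lemma 5.1 with sample sizes $0$ and $k$ and weights $u(j)=1/(j(j+1))$. These weights sum to 1, so $h=\ln(j(j+1))$ when $a=M_j$. The resulting learner on $n+k$ cases has error at most the infimum displayed above. Now apply Theorem 5.1 to this learner. □

If $A_j$ is a search that evaluates $W=2^j$ models, the cost of not knowing the best $W$ is a term of order $(\ln\ln W)/k$ inside the bracket.

We can also say when the plain likelihood is already safe.

**Theorem 5.2:** Let $\mathcal M$ be finite and $\kappa$-regular, and let $M^*$ be uniform on $\mathcal M$. Let $A$ be any learner on $n\ge 1$ cases, and let $V(M)$ be the number of models $M'$ with $D(M,M')\le64\,Err_A(M)$. If $\hat M$ maximizes the likelihood over $\mathcal M$ on $N>n$ cases, then
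$$E\,D(M^*,\hat M)\;\le\;\frac{848\,\kappa n\,E\,Err_A(M^*)+4\,E\ln V(M^*)}{N-n}.$$

**Proof:** Apply Lemma 5.1 to all of $\mathcal M$, with equal weights and $a=M^*$, and average over $M^*$. This gives
$$E\,D(M^*,\hat M)\le\frac{2H(M^*\mid d_n)}{N-n}.$$
Using the representatives of Lemma 4.1 for $\rho=Err_A$,
$$H(M^*\mid d_n)\le H(\bar M^*\mid d_n)+H(M^*\mid\bar M^*).$$
Lemma 5.2 bounds the first term.

For the second, consider the $c$ models that share one representative, listed by increasing $\rho$. By Lemma 4.1(a), the $i$-th of them, say $M$, is within distance $\Delta\le8\sqrt{\rho(M)}$ of every earlier one. Hence $V(M)\ge i$. The average of $\ln V$ over these models is at least $(\ln c!)/c\ge\frac12\ln c$. Therefore $H(M^*\mid\bar M^*)\le2E\ln V(M^*)$. □

In Helman's space all distinct models are equally far apart, so $V=1$ whenever the competing learner is sufficiently accurate. In the space of Theorem 3.1, each model has exponentially many near copies. That example shows that the term in $V$ cannot be removed.

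## 6. Conclusions and Future Work

In a regular model space, any accuracy gained by limiting search can be recovered by exhaustive search with a fixed penalty. This holds at every true model, at the price of a fraction $\varepsilon$ more data and a factor $O(1/\varepsilon)$ in error. In this sense Helman was right to locate oversearch in the evaluation measure.

The required correction is not coherence, and it need not be a function of structural complexity. The exact posterior fails when many nearly equivalent models each get a separate chance to fit the noise. Our penalty removes the near copies and reweights the models that remain.

The theorem is an existence result. The penalty depends on the sample sizes, on the family of distributions (including that of the features), and on the error profile to be matched. We give no efficient way to compute it, and we have not optimized the constants.

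Two questions remain open. We do not know whether the extra data are necessary, or whether a constant factor is possible with $N=n$. We also do not know whether condition (2) can be dropped. It excludes tables with entries 0 or 1. When the class is a function of its parents, a penalty amounts to a fixed order of preference among the models consistent with the data, and the question is whether one such order can match any given learner.
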